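\documentclass[10pt]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\title{A staircase proof that Maximum Matrix Contraction is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Watel and Poirion that the decision version of the {\it Maximum Matrix Contraction problem} is NP-Complete. We reduce from Maximum Cut. A single staircase of ones along the diagonal determines all the valid contractions, whatever the edges of the graph, and each cut edge adds one to the density. The same reduction shows that, unless P = NP, no polynomial algorithm approximates the problem to within a constant ratio smaller than $17/16$.
\end{abstract}

\section{Introduction}
\label{sect:intro}

Consider a matrix of zeros and ones. We may merge two consecutive lines, or two consecutive columns, as long as no two ones fall into the same entry. The Maximum Matrix Contraction problem (MMC) asks which merges to perform so that as many pairs of ones as possible end up adjacent, horizontally, vertically or diagonally.

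\paragraph{Motivation. }
Watel and Poirion \cite{WP} introduced MMC in connection with the design of wind farms, and proved it NP-Complete. Theirs is the only earlier proof we know. It is a reduction from Maximum Clique with three kinds of gadgets. A pair of ones for each node rewards the choice of that node. Pairs for each non-edge make two choices collide. Finally, a border of six lines and six columns, specified by a figure, blocks the unwanted contractions. To verify that reduction, one has to determine which contractions the border allows, combine this with the collisions due to the graph, and check that no contraction creates an unintended adjacency, in the border or elsewhere.

\paragraph{Contributions. }
We give a reduction from Maximum Cut with no border and no collision that depends on the edges. In \cite{WP}, a chosen node contracts its line \emph{and} its column. Here, a node contracts its line \emph{or} its column, and this is its side of the cut. All the constraints then lie along the diagonal, where they form one monotone path. The adjacencies of such a path are just its steps and its corners, so there is no pattern to inspect. The rest of the matrix consists of isolated pairs of ones.

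Three local devices already appear in \cite{WP}: two ones side by side block a contraction, two diagonally adjacent ones forbid a line and a column together, and two ones at offset $(2,2)$ reward a line and a column together. Our contribution is to exchange the roles of the last two, which lets the first two fuse into a path. Valid contractions are also the feasible solutions of the problem of separating points by axis-parallel lines. That problem is NP-Hard as well \cite{CDKW}, but its objective is the number of separating lines, and we do not use it.

Section~\ref{sec:problemdef} fixes the notation. Section~\ref{sect:complexity} contains the whole proof of NP-Completeness, whose only external ingredient is the NP-Completeness of Maximum Cut. Section~\ref{sect:approx} is a supplement: it deduces the $17/16$ lower bound and, for completeness, proves the $2\sqrt{n}$ upper bound of \cite{WP}, where $n$ is the number of ones.

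\section{Problem definition}
\label{sec:problemdef}

We write $\llbracket a;b \rrbracket = \{a, a+1, \dots, b\}$, and $(r,c)$ denotes the entry in line $r$ and column $c$. Contracting line $i$ means merging it with line $i+1$, and likewise for columns.

\begin{definition}
Let $M$ be a $p \times q$ binary matrix, $I \subseteq \llbracket 1;p-1 \rrbracket$ and $J \subseteq \llbracket 1;q-1 \rrbracket$. The \emph{contraction} $(I,J)$ moves a one located at $(r,c)$ to
$$
\bigl(\, r - |\{i \in I : i < r\}|,\ \ c - |\{j \in J : j < c\}| \,\bigr).
$$
It is \emph{valid} if distinct ones are moved to distinct entries. In that case, $C(M,I,J)$ denotes the resulting $(p-|I|) \times (q-|J|)$ binary matrix.
\end{definition}

In \cite{WP}, this operation is written as a matrix product that performs the merges one at a time, largest index first. The result is the same, up to trailing lines and columns of zeros. Note that the distance between two lines $r < r'$ decreases by the number of elements of $I$ in $\llbracket r;r'-1 \rrbracket$, and similarly for columns.

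\begin{definition}
Two distinct entries are \emph{neighbors} if they differ by at most $1$ in each coordinate. The \emph{density} $d(M)$ is the number of unordered pairs of ones of $M$ that are neighbors.
\end{definition}

\begin{problem}
(MMC). Given a binary matrix $M$, find a valid contraction $(I,J)$ for which $d(C(M,I,J))$ is maximum. The decision version asks whether this maximum is at least a given integer.
\end{problem}

\section{Complexity}
\label{sect:complexity}

We now prove the main result.

\begin{theorem}[Watel and Poirion \cite{WP}]
\label{theo:complexity}
Given a binary matrix and an integer $D$, it is NP-Complete to decide whether some valid contraction has density at least $D$.
\end{theorem}

\begin{proof}
The pair $(I,J)$ is a certificate that can be checked in polynomial time, so the problem is in NP.

For disjoint sets $S$ and $T$ of nodes of a graph, let $e(S,T)$ be the number of edges between $S$ and $T$. We reduce from Maximum Cut, which is NP-Complete \cite{GJS}: given a simple graph $G = (V,E)$ with $V = \llbracket 1;k \rrbracket$ and an integer $K$, decide whether $e(S, V \setminus S) \geq K$ for some $S \subseteq V$.

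Let $M$ be the square matrix of size $p = 6k+2$ whose ones are the following (see Figure~\ref{fig:reduction}).
\begin{itemize}
\item The \emph{staircase}: every $(r,r)$, and every $(r,r+1)$ with $r < p$ and $6 \nmid r$.
\item For each ordered pair $(u,v)$ of adjacent nodes, a \emph{link}: the two entries $(6u,6v)$ and $(6u+2,6v+2)$.
\end{itemize}
The staircase is a path. It goes from $(r,r)$ to $(r+1,r+1)$ by a horizontal step followed by a vertical step if $6 \nmid r$, and by one diagonal step if $6 \mid r$.

\begin{figure}[ht]
\scriptsize
\begin{verbatim}
        1 1 . . . . . . . . . . . .        1 1 . . . . . . . . . . .
        . 1 1 . . . . . . . . . . .        . 1 1 . . . . . . . . . .
        . . 1 1 . . . . . . . . . .        . . 1 1 . . . . . . . . .
        . . . 1 1 . . . . . . . . .        . . . 1 1 . . . . . . . .
        . . . . 1 1 . . . . . . . .        . . . . 1 1 . . . . . . .
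        . . . . . 1 . . . . . a . .        . . . . . 1 1 1 . . . a .
        . . . . . . 1 1 . . . . . .        . . . . . . . 1 1 . . . a
        . . . . . . . 1 1 . . . . a        . . . . . . . . 1 1 . . .
        . . . . . . . . 1 1 . . . .        . . . . . . . . . 1 1 . .
        . . . . . . . . . 1 1 . . .        . . . . . . . . . . 1 1 .
        . . . . . . . . . . 1 1 . .        . . . . . b . . . . . 1 .
        . . . . . b . . . . . 1 . .        . . . . . . . . . . . 1 1
        . . . . . . . . . . . . 1 1        . . . . . . . b . . . . 1
        . . . . . . . b . . . . . 1
\end{verbatim}
\caption{On the left, the matrix $M$ when $G$ is a single edge. Dots are zeros, and the ones of the links $(1,2)$ and $(2,1)$ are written \texttt{a} and \texttt{b}. On the right, line $6$ and column $12$ have been contracted. The staircase has gained two corners and the two ones marked \texttt{a} have become neighbors.}
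\label{fig:reduction}
\end{figure}

If $6 \nmid r$, contracting line $r$ or column $r$ merges the two ends of a step. If $6 \mid r$, contracting both does. Hence every valid contraction has the form
$$
I = \{6v : v \in S\}, \qquad J = \{6v : v \in T\}, \qquad \text{with } S, T \subseteq V \text{ disjoint.}
$$
We show that, conversely, every contraction of this form is valid and satisfies
\begin{equation}
\label{eq:density}
d(C(M,I,J)) = d(M) + |S| + |T| + e(S,T).
\end{equation}

\emph{The staircase gains $|S|+|T|$.} The diagonal step at $6v$ becomes horizontal if $v \in S$ and vertical if $v \in T$. No other step changes. On any path with steps $(0,1)$, $(1,0)$ and $(1,1)$, the points are distinct, and two of them are neighbors exactly when they are joined by one step or by a \emph{corner}, that is, a horizontal and a vertical step in either order. Each diagonal step of the staircase lies between a vertical and a horizontal step, so making it horizontal or vertical creates exactly one corner.

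\emph{The links gain $e(S,T)$.} In $M$, a one of a link differs by at least $3$, in some coordinate, from every one outside that link. This is clear for the other links. For the staircase, it holds because $|r-c| \leq 1$ on the staircase and $|r-c| \geq 6$ on a link. Among three consecutive indices at most one is contracted, so the difference remains at least $2$. Thus a one of a link can only meet, or be a neighbor of, its partner. In the link $(u,v)$, the offset $(2,2)$ between the partners becomes $(1,1)$ if $u \in S$ and $v \in T$, and otherwise keeps a coordinate equal to $2$. So the partners never meet, and they become neighbors in exactly $e(S,T)$ links.

This proves validity and (\ref{eq:density}). Enlarging $T$ to $V \setminus S$ does not decrease the right-hand side of (\ref{eq:density}). Therefore $M$ has a valid contraction of density at least $D = d(M) + k + K$ if and only if $G$ has a cut of at least $K$ edges. Both $M$ and $D$ can be computed in polynomial time. \qed
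\end{proof}

The links contribute nothing to the initial density, so $d(M) = O(|V|)$ however many edges $G$ has. The next section uses this fact to transfer approximation ratios.

\section{Approximability}
\label{sect:approx}

A $\rho$-approximation returns a solution whose value is at least $1/\rho$ times the optimum. The conclusion of \cite{WP} raises the question of a polynomial-time approximation scheme for MMC. We answer it with the following known result: unless P = NP, Maximum Cut on simple unweighted graphs has no polynomial $\rho$-approximation for any constant $\rho < 17/16$ (see \cite{Hastad,TSSW}, and \cite{CST} for the removal of weights).

\begin{theorem}
Unless P = NP, MMC has no polynomial $\rho$-approximation for any constant $\rho < 17/16$.
\end{theorem}

\begin{proof}
The staircase has at most $2p \leq 16|V|$ ones. After a valid contraction, each of them has at most two neighbors further along the path. By the proof of Theorem~\ref{theo:complexity}, the density therefore lies between $e(S,T)$ and $e(S,T) + 32|V|$.

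We absorb the additive term by the standard duplication of nodes. Let $G$ have $k$ nodes and a maximum cut of size $m \geq 1$. Fix $\varepsilon > 0$ and let $t = \lceil 32k/\varepsilon \rceil$. Build $G'$ by replacing each node with $t$ copies, and each edge with the $t^2$ edges between the copies of its ends. Then $G'$ has a cut of size $t^2 m$. A $\rho$-approximation for MMC, applied to the matrix of $G'$, thus yields a cut of $G'$ of size at least $t^2 m/\rho - 32kt$.

The copies of a node are pairwise non-adjacent and are adjacent to the same nodes, so moving them all to the better side does not decrease the cut. Doing this for each node in turn gives a cut of $G$ of size at least $m/\rho - 32k/t \geq (1/\rho - \varepsilon)m$. If $\rho < 17/16$, we can choose $\varepsilon$ so that $1/\rho - \varepsilon > 16/17$, and then P = NP. \qed
\end{proof}

We end with the upper bound of \cite{WP}. A valid contraction is \emph{maximal} if no further line or column can be validly contracted. The argument is that of \cite{WP}, with one correction. The lower bound $2\sqrt{n}$ stated there for the density should be $2\sqrt{n}-2$, as the matrix $(1\ \ 1)$ shows, and we sharpen the upper bound $4n$ to compensate.

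\begin{theorem}[Watel and Poirion \cite{WP}]
For a binary matrix with $n \geq 1$ ones, the optimal density is at most $2\sqrt{n}$ times the density of any maximal valid contraction.
\end{theorem}

\begin{proof}
Suppose a maximal contraction produces a $p' \times q'$ matrix. Any two consecutive lines contain two vertically adjacent ones, and any two consecutive columns contain two horizontally adjacent ones. Since $p'q' \geq n$, the density is at least $p'+q'-2 \geq 2\sqrt{n}-2$.

Now suppose the ones of an optimal solution occupy $a$ lines, $b$ columns, $a'$ diagonals and $b'$ antidiagonals. They form at most $n-a$ horizontal neighbor pairs, and likewise in the three other directions. Since $ab \geq n$ and $a'b' \geq n$, the optimal density is at most $4n - (a+b) - (a'+b') \leq 4n - 4\sqrt{n} = 2\sqrt{n}\,(2\sqrt{n}-2)$. \qed
\end{proof}

\section{Conclusion}

The choice between contracting a line and contracting a column is enough to encode a cut. One staircase offers this choice to every node, and the NP-Completeness of MMC follows from identity (\ref{eq:density}). The same construction excludes a polynomial-time approximation scheme unless P = NP. It does not decide whether MMC has a constant-factor approximation, a question asked in \cite{WP}: on the matrices built here, any cut containing half of the edges already gives half of the optimal density.

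\end{document}
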